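# Counting What Is Forgotten: The Horizon Cost of Offline Certificates in Time-Homogeneous POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline certificates for policies with compressed memory rely on supplied bounds on how much the discarded history matters. We replace those bounds by one integer. The environment is a time-homogeneous POMDP known to have at most $S$ hidden states, and episodes are logged with uniformly random actions. Let $S_0$ be the true number of hidden states. Suppose the co-occurrence matrix of a history representation and a summary of the future has $k$ singular values of size at least $\sigma$, and put
$$d=(S-k)+(S_0-k)+1 .$$
Logged episodes need to be only $d$ steps longer than the two summaries together. We prove that any $S$-state model within total variation $\tau$ of the truth on these episodes is within $90\sigma^{-2}(12AT)^d\tau$ under every history-dependent policy, where $A$ is the number of actions and $T$ is any horizon. This yields two-sided return certificates whose validity needs no observability, mixing, or hidden-state coverage assumption. For nominal returns, $k\ge3$, and all other parameters fixed, the worst-case number of episodes needed for a certificate within $\varepsilon T$ of the optimum is $\Theta(T^{2d}/\varepsilon^2)$. Hidden states that the logs account for therefore do not enter the horizon exponent. For fixed $S-k$, a spectral procedure certifies nominal returns with polynomial time and data, at a larger exponent.

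## 1 Introduction

A policy learned from recorded trajectories usually remembers only part of its history. Before deploying it, one would like a lower confidence bound on its return. The difficulty is that the new policy can reach histories that the logging policy almost never produced, and the forgotten information may matter there.

*Choosing What to Remember* (Anonymous, 2027) obtains such bounds by enlarging robust Bellman uncertainty sets. The enlargement is a bound on *conditional variation*, the largest difference between the outcome laws of two histories with the same represented state. That bound must be supplied, either for the representation itself or for a finer label, and the slack it creates does not vanish with more data. The paper leaves less conservative calibration to future work.

Guarantees for partially observable Markov decision processes (POMDPs) typically use a different premise. Spectral learning and off-policy evaluation require all relevant hidden directions to be covered by the past and revealed by the future (Hsu et al., 2012; Boots et al., 2011; Uehara et al., 2023; Zhang & Jiang, 2025). Their bounds diverge when one such direction degenerates. Dann et al. (2021) avoid conditioning assumptions for stationary memoryless policies in low-rank MDPs, but their horizon exponent grows with the entire rank. We determine what happens between these regimes, when the model may be large and only some of its states are unaccounted for. Appendix B compares these works further.

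**Our approach.** We count the hidden directions that a history representation visibly transmits from past to future, and subtract them from the allowed number of states. The idea of paying only for extra states comes from conformance testing of deterministic automata (Vasilevskii, 1973; Chow, 1978). A stochastic hidden state behaves differently, because it can delay an effect for a time comparable to the horizon. Our main tool is a dimension-free inequality showing that each extra state amplifies a logged discrepancy by a factor of at most order $AT$.

### 1.1 Statement of contributions

All results concern time-homogeneous POMDPs and uniformly logged actions.

1. We bound the distance between two models under all policies by their distance on short logs. The exponent depends only on the unexplained states (Theorem 3).
2. Given a bound on the number of hidden states, we certify the nominal and worst-case returns of all policies simultaneously. No representation needs to be sufficient (Theorem 4).
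3. For nominal returns and $k\ge3$, we prove a lower bound that matches in horizon and accuracy, for every $k\le S_0\le S$ (Theorem 5).
4. For fixed $S-k$, we learn a simulator with a computed error bound in polynomial time (Theorem 6).

The paper is theoretical and reports no experiments.

## 2 Preliminaries

Vectors are rows, $\mathrm{TV}$ is total variation distance, and $\sigma_j$ is the $j$th largest singular value. We set $\sigma_j=0$ beyond the dimensions of a matrix.

### 2.1 Histories, environments, and returns

There are $A\ge2$ actions and $O$ outcomes. Outcome $o$ carries a known reward $R(o)\in[0,1]$. A *step* is a pair $x=(a,o)$, and a *history* is a word $w=x_1\cdots x_t$.

A *model with $S$ hidden states* consists of an initial distribution $\mu$ and nonnegative $S\times S$ matrices $M_x$, with $\sum_oM_{a,o}$ row-stochastic for every $a$. The entry $M_{a,o}(s,s')$ is the probability of emitting $o$ and moving to $s'$ when $a$ is taken in $s$. These matrices do not depend on time. A smaller model can be padded with unreachable states. Write
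$$M_w=M_{x_1}\cdots M_{x_t},\qquad P_M(w)=\mu M_w\mathbf 1 .$$

For a history-dependent policy $\pi$, let $\pi(w)$ be the product of its action probabilities along $w$. The history then has probability $\pi(w)P_M(w)$. Define
$$D_T(M,M')=\sup_\pi\ \tfrac12\sum_{|w|=T}\pi(w)\,|P_M(w)-P_{M'}(w)| .$$

Fix a deployment radius $\rho\in[0,1]$. At each history of positive nominal probability, a deployment environment may change the conditional outcome law by at most $\rho$ in TV. It may put mass on an additional failure outcome, which pays nothing and ends the episode. At other histories it is unrestricted. Let $J_M(\pi)$ be the infimum of the expected $T$-step return over these environments. For $\rho=0$ this is the nominal return. A lower bound on $J_M(\pi)$ also holds for any smaller deployment family.

**Assumption 1 (State bound and logs).** The true model $M_0$ has $S_0\le S$ hidden states, and $S$ is known. The data are $n$ independent episodes of $M_0$, each of length $\ell$, with independent uniform actions.

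The logged length $\ell$ may be much smaller than $T$. Write $Q_M$ for the law of one logged episode and $\widehat Q$ for the empirical law. Put $J=J_{M_0}$ and $J^\star=\max_\pi J(\pi)$.

### 2.2 History representations and probes

A *history representation* $e$ maps histories to a finite set. An *$e$-policy* uses only the stage and the represented state. Let $J^\star(e)$ be the largest return of an $e$-policy.

A *probe* consists of a representation $e$ of the first $t_0$ steps and a summary $g$ of the following $m$ steps. Their ranges are finite sets $\mathcal Z$ and $\mathcal G$, and both maps are arbitrary. The probe's *co-occurrence matrix* is
$$C_M(z,j)=Q_M\big(e(x_1\cdots x_{t_0})=z,\ g(x_{t_0+1}\cdots x_{t_0+m})=j\big).$$
It factors through the hidden state as $C_M=BF$, where
$$B(z,\cdot)=A^{-t_0}\sum_{w:\,e(w)=z}\mu M_w,\qquad F(\cdot,j)=A^{-m}\sum_{w:\,g(w)=j}M_w\mathbf 1 . \tag{1}$$
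The matrix $B$ is nonnegative with total mass one, and $F$ is row-stochastic.

We say the probe *explains $k$ states at level $\sigma>0$* if $\sigma_k(C_M)\ge\sigma$. This property can be checked from the logs. Constant maps explain one state at level one, with $t_0=m=0$.

## 3 Problem description

### 3.1 Conditional variation cannot be calibrated cheaply

One might use the state bound to estimate conditional variation and then apply the existing certificate. This fails already with three states.

**Proposition 1.** *For all large $T$ there are two three-state models and a representation with the following properties. The representation has zero conditional variation in the first model and conditional variation at least $1/10$ at stage $T$ in the second. The laws of $n$ logged episodes, of any length, differ by at most $c\sqrt n\,(5/6)^T$ in TV, for an absolute constant $c$.*

The proof is in Appendix A.6. The offending histories are rare under every policy, so they have little effect on returns. We therefore certify returns directly.

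### 3.2 Certified selection

A pair $(\widehat\pi,L)$ computed from the data is *valid at level $1-\delta$* if $L\le J_{M_0}(\widehat\pi)$ with probability at least $1-\delta$ for every $M_0$ with at most $S$ hidden states.

**The problem.** Find a valid pair whose certificate is close to the best return available to a given family of representations. Determine how many episodes this takes when a probe explains $k$ states.

## 4 Approach: calibration from a state count

### 4.1 A confidence set of models

Let $\mathcal M_S$ be the class of models with $S$ hidden states. Appendix A.4 constructs a finite family $\mathfrak B$ of events such that, for all $M,M'\in\mathcal M_S$,
$$\mathrm{TV}(Q_M,Q_{M'})\le\max_{E\in\mathfrak B}|Q_M(E)-Q_{M'}(E)|+4/\sqrt n . \tag{2}$$
Its size satisfies
$$\log|\mathfrak B|\le c\min\{S^2AO\log(2SO\ell n),\ (AO)^\ell\} \tag{3}$$
for an absolute constant $c$. Put $\xi=\sqrt{\log(2|\mathfrak B|/\delta)/(2n)}$.

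**Algorithm 1 (Certificate from a state count).** The inputs are the data, $S$, $T$, $\rho$, $\delta$, and a finite family $\mathcal E$ of representations.

1. Form $\mathcal C=\{M\in\mathcal M_S:\ |Q_M(E)-\widehat Q(E)|\le\xi\text{ for all }E\in\mathfrak B\}$.
2. Set $L(\pi)=\inf_{M\in\mathcal C}J_M(\pi)$ and $U(\pi)=\sup_{M\in\mathcal C}J_M(\pi)$. If $\mathcal C$ is empty, use $0$ and $T$.
3. Return a maximizer $\widehat\pi$ of $L$ over all $e$-policies with $e\in\mathcal E$, together with $L(\widehat\pi)$.

A maximizer exists because $L$ is upper semicontinuous on a compact set. The algorithm does not need a probe as input. It is a statistical procedure, and we do not claim that it is computationally efficient.

### 4.2 A spectral procedure with a computed error bound

Fix a probe and an integer $1\le k\le S$. Put $r=S-k$, and suppose $\ell\ge t_0+2r+1+m$.

For $0\le i\le r+1$, define a matrix $H_i$. Its rows are pairs $(z,w)$ with $z\in\mathcal Z\cup\{\circ\}$ and $|w|\le i$. Its columns are pairs $(w',j)$ with $|w'|\le r$ and $j\in\mathcal G$. Each entry is $A^{|w|+|w'|}$ times the logged probability that three things occur in succession:

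- the first $t_0$ steps have represented state $z$;
- the next steps spell $ww'$;
- the following $m$ steps have summary $j$.

For $z=\circ$, the word $ww'$ starts at the first step.

Hats denote empirical versions. Let $q$ be the number of columns and $p$ the number of entries of $H_{r+1}$. Put
$$\zeta=A^{2r+1}\sqrt{p\log(2p/\delta)/(2n)} .$$

**Algorithm 2 (Spectral learning at a gap).**

1. Set $s_i=\sigma_{k+i}(\widehat H_i)$. Choose $i\in\{0,\dots,r\}$ minimizing $(s_{i+1}+\zeta)/s_i$, and call the minimum $\gamma$.
2. Let $K$ be the pseudoinverse of the rank-$(k+i)$ singular value truncation of $\widehat H_i$. Let $\widehat H_{i,x}$ have as its row $(z,w)$ the row $(z,wx)$ of $\widehat H_{i+1}$.
3. Let $y_\varnothing$ be row $(\circ,\varnothing)$ of $\widehat H_i$. Define
$$y_{wx}=y_wK\widehat H_{i,x},\qquad \widehat P(w)=\sum_{j\in\mathcal G}y_w(\varnothing,j).$$
4. Define a simulator $\widehat M$ that, after history $w$ and action $a$, draws $o$ with probability proportional to $\max\{\widehat P(w(a,o)),0\}$. It draws uniformly if all these numbers vanish.
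5. Put $\widehat\sigma=\sigma_k(\widehat C)-\zeta$ and $\Lambda=30\widehat\sigma^{-1}(12A(T+r))^r$. Return $\widehat M$ and
$$\widehat\varepsilon=\min\{1,\ 24\,T^2\Lambda\,OA^{2r}\sqrt q\,\gamma\}.$$

If $\widehat\sigma\le0$, the algorithm returns any simulator and $\widehat\varepsilon=1$.

## 5 Theoretical guarantees

### 5.1 From short logs to all policies

Let linear maps $M_x$ act on a finite-dimensional real normed space $V$. For a seminorm $N$ on $V$, define the seminorm
$$(\Phi N)(v)=\max_a\sum_oN(vM_{a,o}).$$
Inequalities between seminorms are pointwise.

**Lemma 2 (Extrapolation).** *Suppose $\Phi\|\cdot\|\le\|\cdot\|$. Let $N_0\le N_1\le\cdots$ be seminorms with $N_0\le\|\cdot\|$ and $\Phi N_j\le N_{j+1}$. Let $W$ be a subspace with $\mathrm{dist}(\cdot,W)\le\kappa N_0$, where $\kappa\ge1$. Then the following hold for all integers $T\ge1$ and $0\le t\le T$.*

*(i) If $d=\dim W$, then $\Phi^tN_0\le15\kappa(12T)^dN_d$.*

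*(ii) Let $d\ge1$, and let $E\ne\{0\}$ be a subspace with $\dim E>\dim W-d$ on which $N_d\le\eta\|\cdot\|$. Then*
$$\Phi^tN_0\le15\kappa(12T)^d\big(N_d+\eta\|\cdot\|\big).$$

The proof (Appendix A.2) removes one direction from $W$ at a time, choosing the one that leaks fastest into those already controlled. Weighted distances to the resulting subspaces form a seminorm that grows by a factor of at most $1+2/T$ per step. Each removal costs a factor of order $T$.

**Theorem 3 (Transfer inequality).** *Let $M$ and $M'$ have $S_1$ and $S_2$ hidden states. Suppose a probe explains $k\le S_2$ states of $M$ at level $\sigma$. Put $d=S_1+S_2-2k+1$, and let $\ell\ge t_0+d+m$. Then, for every $T\ge1$,*
$$D_T(M,M')\le 90\,\sigma^{-2}(12AT)^d\;\mathrm{TV}(Q_M,Q_{M'}). \tag{4}$$

The two models together have $S_1+S_2$ dimensions. The future summary removes $k$ of them, and the history representation removes another $k$ (Appendix A.3). The bound does not depend on $O$, and it depends on the state counts only through $d$.

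If a logging policy gives every action probability at least $1/(cA)$, then (4) holds for its episode laws with an extra factor $c^\ell$. This follows by comparing the action probabilities of each word.

### 5.2 Policy certificates and representation selection

**Theorem 4 (Simultaneous certificates).** *Under Assumption 1, the following hold together with probability at least $1-\delta$.*

*(i) Every policy satisfies $L(\pi)\le J(\pi)\le U(\pi)$.*

*(ii) Suppose some probe explains $k$ states of $M_0$ at level $\sigma$. Put $d=S+S_0-2k+1$, and suppose $\ell\ge t_0+d+m$. Then*
$$\sup_\pi\{U(\pi)-L(\pi)\}\le\omega,\qquad \max_{e\in\mathcal E}J^\star(e)-L(\widehat\pi)\le\omega,$$
*where*
$$\omega=360\,\lambda\,\sigma^{-2}(12AT)^d\big(\xi+2/\sqrt n\big),\qquad \lambda=\begin{cases}T,&\rho=0,\\2T^2,&\rho>0.\end{cases}$$

For $\rho=0$, width $\varepsilon T$ is reached once
$$n\ge c\,\frac{(12AT)^{2d}}{\sigma^4\varepsilon^2}\,\log\frac{2|\mathfrak B|}{\delta}, \tag{5}$$
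for an absolute constant $c$. For $\rho>0$, another factor of $4T^2$ suffices. By (3), the remaining dependence on $S$ and $O$ is polynomial.

The width tends to zero even when every representation in $\mathcal E$ is insufficient. The selected certificate therefore approaches the best true return of the family. The same intervals bracket $J^\star$ and each $J^\star(e)$, so they also measure the return lost by forgetting.

### 5.3 A matching lower bound

**Theorem 5 (The exponent is exact).** *Fix $A\ge2$ and $3\le k\le S_0\le S$. Let $O=k+1$, $\rho=0$, and $d=S+S_0-2k+1$. There are positive constants $c,\sigma_0,\varepsilon_0,T_0$, depending only on $A,k,S_0,S$, such that for every $T\ge T_0$ some model $M_0$ with $S_0$ hidden states has these properties.*

*(i) A probe with $t_0=m=1$ explains $k$ states at level $\sigma_0$.*

*(ii) Let $0<\varepsilon\le\varepsilon_0$ and $n\le c\,T^{2d}/\varepsilon^2$. For any logged length, every pair $(\widehat\pi,L)$ that is valid at level $0.9$ satisfies*
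$$\mathbb P_{M_0}\big(L\ge J^\star-\varepsilon T\big)<\tfrac12 .$$

*If $S_0=k$, a representation with $k$ values determines the conditional outcome laws of $M_0$.*

Apply Algorithm 1 to the first $d+2$ steps of each episode, with the identity representation in $\mathcal E$. Then (3) and (5) match Theorem 5 up to constants independent of $T$ and $\varepsilon$. With $r=S-k$, the extreme cases are as follows.

| Situation | Worst-case number of episodes |
|---|---|
| Every allowed state is explained ($k=S$) | $\Theta(T^{2}/\varepsilon^2)$ |
| The $r$ extra states are absent but must be ruled out ($S_0=k$) | $\Theta(T^{2r+2}/\varepsilon^2)$ |
| The $r$ extra states may be present ($S_0=S$) | $\Theta(T^{4r+2}/\varepsilon^2)$ |

In the hard instance (Appendix A.5), an effect becomes visible only after $d$ hidden moves, each of probability about $1/T$. A deployed policy can wait for all of them, while the logging policy almost never does.

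### 5.4 Certification in polynomial time

**Theorem 6 (Certified simulator).** *Under Assumption 1 and the length condition of Section 4.2, Algorithm 2 satisfies $D_T(M_0,\widehat M)\le\widehat\varepsilon$ with probability at least $1-\delta$.*

*Suppose also that its probe explains $k$ states at level $\sigma$, and let $\varepsilon\in(0,1)$. On the same event, $\widehat\varepsilon\le\varepsilon$ once $n$ exceeds a polynomial in*
$$A,\ O,\ T,\ |\mathcal Z|,\ |\mathcal G|,\ 1/\sigma,\ 1/\varepsilon,\ \log(1/\delta).$$
*The polynomial depends only on $r=S-k$, and its degree is at most quadratic in $r$. For fixed $r$, building the simulator and sampling an episode take polynomially many arithmetic operations, singular value decompositions, and evaluations of the probe and policy.*

The simulated and true nominal returns of every policy differ by at most $T\widehat\varepsilon$. Simulation and Hoeffding's inequality therefore certify any finite list of learned representation–policy pairs, including pairs learned from the same data.

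## 6 Conclusion

A bound on the number of hidden states can replace supplied bounds on history variation. The horizon cost of doing so is set by the states that the logs leave unexplained, and for nominal returns we determined that cost exactly.

The results need time-homogeneous dynamics and randomized logging from the deployment initial distribution. They are most useful when $S-k$ is small. We have not shown that the dependence on $A$ and $\sigma$, or the additional factor $T^2$ for $\rho>0$, is optimal. It also remains open whether a polynomial-time procedure can attain the exponent $2d$ when $S$ is large.

## References

Anonymous. Choosing what to remember: Robust offline reinforcement learning with history representations. Submission to ICLR, 2027.

B. Boots, S. Siddiqi, and G. Gordon. Closing the learning-planning loop with predictive state representations. *International Journal of Robotics Research*, 2011.

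F. Chen, Y. Bai, and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. *ICLR*, 2023.

T. Chow. Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering*, 1978.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

J. Epperlein and F. Wirth. The joint spectral radius is pointwise Hölder continuous. *Linear Algebra and its Applications*, 2025.

D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Reward-mixing MDPs with few latent contexts are learnable. *ICML*, 2023.

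Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 1960.

M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.

M. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 1973.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.

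## A Appendix

### A.1 Conventions used in the proofs

On seminorms, $\Phi$ is monotone, positively homogeneous, and subadditive. Backward induction gives
$$(\Phi^tN)(v)=\max_\pi\sum_{|w|=t}\pi(w)N(vM_w). \tag{A.1}$$
For the matrices of a model, $\Phi\|\cdot\|_1\le\|\cdot\|_1$.

We use the following theorem of Krein, Krasnosel'skii, and Milman (Kato, 1976, Lemma IV.2.3). If $E$ and $W$ are finite-dimensional subspaces of a normed space and $\dim E>\dim W$, then some nonzero $u\in E$ satisfies $\mathrm{dist}(u,W)=\|u\|$.

### A.2 Proof of Lemma 2

*Proof.* If $d=0$ in (i), then $\Phi^tN_0\le\|\cdot\|\le\kappa N_0$. Assume from now on that $d\ge1$.

**Construction.** Set $W_0=W$ and $c_0=1$. Given $W_0\supseteq\dots\supseteq W_j$ and $c_0,\dots,c_j\ge0$, define
$$q_j=\mathrm{dist}(\cdot,W_j),\qquad P_j=\sum_{i\le j}c_iq_i,\qquad \Psi_j=\frac{N_0}{T}+\sum_{i\le j}c_i\Phi q_i,$$
and
$$c_{j+1}=T\max\{\Psi_j(u):u\in W_j,\ \|u\|\le1\}.$$

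If $c_{j+1}=0$, set $W_{j+1}=\{0\}$. Otherwise let $u_j^\star$ be a maximizer of norm one. The Hahn–Banach theorem gives a linear functional $\varphi_j$ on $V$ with $|\varphi_j|\le\Psi_j$ and $\varphi_j(u_j^\star)=c_{j+1}/T$. Set $W_{j+1}=W_j\cap\ker\varphi_j$. In both cases,
$$\dim W_j\le\max\{\dim W-j,\,0\}.$$

Since $q_j\le\|\cdot\|$, we have $\Phi q_j\le\|\cdot\|$. Put $\Psi_{-1}=N_0/T$. On the unit ball of $W_j$ we have $T\Psi_{j-1}\le c_j$. Hence
$$c_{j+1}\le(T+1)c_j. \tag{A.2}$$

**One-step growth.** We claim that
$$\Psi_j\le\Big(1+\frac2T\Big)P_j+\frac2T\,c_{j+1}\|\cdot\|,\qquad N_0\le2P_j+2c_{j+1}\|\cdot\|. \tag{A.3}$$

Fix $v$. For $i\le j$ let $v_i$ be a nearest point of $W_i$ to $v$, and put $v_{j+1}=0$. The differences $h_l=v_l-v_{l+1}$ lie in $W_l$. They satisfy $\|h_l\|\le2q_{l+1}(v)$ for $l<j$, and $\|h_j\|\le2\|v\|$.

Since $v=(v-v_i)+\sum_{l=i}^jh_l$,
$$\Phi q_i(v)\le q_i(v)+\sum_{l=i}^j\Phi q_i(h_l),\qquad N_0(v)\le q_0(v)+\sum_{l=0}^jN_0(h_l).$$
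Adding these with weights $c_i$ and $1/T$ gives
$$\Psi_j(v)\le P_j(v)+\frac{q_0(v)}T+\sum_{l=0}^j\Psi_l(h_l).$$
Both parts of (A.3) now follow from $N_0(h_l)\le T\Psi_l(h_l)\le c_{l+1}\|h_l\|$.

**Comparison with short words.** Define $\beta_0=\kappa$, $\bar\beta_j=\sum_{i\le j}\beta_i$, and $\beta_{j+1}=(5T+6)\bar\beta_j$. Then $\bar\beta_j\le\kappa(12T)^j$. We show by induction that
$$c_jq_j\le\beta_jN_j. \tag{A.4}$$

The case $j=0$ is a hypothesis. Assume (A.4) up to $j$. Then
$$P_j\le\bar\beta_jN_{j+1},\qquad T\Psi_j\le(1+T\bar\beta_j)N_{j+1}.$$
We may assume $c_{j+1}>0$. Let $v_j$ be a nearest point of $W_j$ to $v$. The vector $v_j-T\varphi_j(v_j)u_j^\star/c_{j+1}$ lies in $W_{j+1}$. Therefore
$$c_{j+1}q_{j+1}(v)\le c_{j+1}q_j(v)+T|\varphi_j(v_j)|\le c_{j+1}q_j(v)+T\Psi_j(v)+T\Psi_j(v-v_j).$$

Because $v_j\in W_i$ for all $i\le j$, we have $P_j(v-v_j)=P_j(v)$. Also $\|v-v_j\|=q_j(v)$. Applying (A.3) to $v-v_j$, and then (A.2), gives
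$$\begin{aligned}
c_{j+1}q_{j+1}&\le3c_{j+1}q_j+(T+2)P_j+T\Psi_j\\
&\le(4T+5)P_j+T\Psi_j\\
&\le(5T+6)\bar\beta_jN_{j+1}.
\end{aligned}$$
The last step uses $\bar\beta_j\ge1$. This proves (A.4).

**Conclusion.** Put $N_\star=P_{d-1}+c_d\|\cdot\|$. By (A.3), $N_0\le2N_\star$ and
$$\Phi N_\star\le\Psi_{d-1}+c_d\|\cdot\|\le(1+2/T)N_\star .$$
Thus $\Phi^tN_0\le2\exp(2)N_\star\le15N_\star$ for $t\le T$.

In case (i), $W_d=\{0\}$, so $N_\star=P_d\le\bar\beta_dN_d$.

In case (ii), $\dim E>\dim W_d$, so some nonzero $u\in E$ has $q_d(u)=\|u\|$. Applying (A.4) to $u$ gives $c_d\le\beta_d\eta$. Hence $N_\star\le\bar\beta_d(N_d+\eta\|\cdot\|)$. ∎

### A.3 Proof of Theorem 3

*Proof.* Since $k\le\operatorname{rank}C_M\le S_1$, we have $d\ge1$. Also $\sigma\le1$, because $C_M$ is a probability table.

Let $B,F$ and $B',F'$ be the factors (1) of the two models. Take $V=\mathbb R^{S_1}\oplus\mathbb R^{S_2}$ with the $\ell_1$ norm and the maps $M_x\oplus M'_x$. Define
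$$N_j(v,v')=\sum_{|w|\le j}\|vM_wF-v'M'_wF'\|_1 .$$
These seminorms satisfy the hypotheses of Lemma 2.

**What the logs control.** Put $\tau=\mathrm{TV}(Q_M,Q_{M'})$, $u_\circ=(\mu,\mu')$, and $u_z=(B(z,\cdot),B'(z,\cdot))$.

Consider the represented state, the next $i$ steps, and the summary of the following $m$ steps. For $i\le d$ this is a function of one logged episode. The terms of $\sum_zN_d(u_z)$ with $|w|=i$ add up to $A^i$ times the $\ell_1$ distance between its two laws, which is at most $2A^i\tau$. The same argument applies from the first step. Since $\sum_{i\le d}A^i\le2A^d$,
$$\sum_{z\in\mathcal Z}N_d(u_z)\le4A^d\tau,\qquad N_d(u_\circ)\le4A^d\tau. \tag{A.5}$$

Let the rows of $G_L$ and the columns of $G_R$ be the top $k$ left and right singular vectors of $C_M$. Then $G_LC_MG_R=\Sigma$ is diagonal with entries at least $\sigma$.

**The future removes $k$ dimensions.** Let $W$ be the kernel of the map
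$$(v,v')\mapsto b=(vF-v'F')G_R .$$
The vector $(b\Sigma^{-1}G_LB,\,0)$ also has image $b$. Thus the map is onto $\mathbb R^k$, and $\dim W=S_1+S_2-k$. Since $B$ has total mass one,
$$\mathrm{dist}((v,v'),W)\le\|b\Sigma^{-1}G_L\|_\infty\le\|b\|_2/\sigma\le N_0(v,v')/\sigma. \tag{A.6}$$
We may therefore take $\kappa=1/\sigma$.

**The past removes $k$ more.** For $b\in\mathbb R^k$ put $u(b)=\sum_z(bG_L)_zu_z$. Then
$$\|u(b)\|_1\ge\|bG_LBF\|_1\ge\sigma\|b\|_2,\qquad N_d(u(b))\le4A^d\tau\|b\|_2 .$$
These vectors form a subspace $E$ of dimension $k>k-1=\dim W-d$. On it we may take $\eta=4A^d\tau/\sigma$.

**Conclusion.** Since $F$ and $F'$ are row-stochastic, (A.1) gives $2D_T(M,M')\le\Phi^TN_0(u_\circ)$. Lemma 2(ii), (A.5), and $\|u_\circ\|_1=2$ yield
$$2D_T(M,M')\le\frac{15(12T)^d}{\sigma}\Big(4A^d\tau+\frac{8A^d\tau}\sigma\Big)\le\frac{180(12AT)^d\tau}{\sigma^2}. \qquad∎$$

### A.4 Proof of Theorem 4

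*Proof.* **The event family.** The family of all events satisfies (2) and gives the second bound in (3).

For the first bound we use the construction of Yatracos (1985). Round the initial distribution and each transition–emission distribution to one whose entries are multiples of $1/\lceil(\ell+1)SO\sqrt n\rceil$. By coupling, this changes $Q_M$ by at most $1/\sqrt n$ in TV. There are $S+S^2AO$ parameters, which bounds the number of rounded models.

For each ordered pair $Q_1,Q_2$ of rounded laws, include the event $\{w:Q_1(w)>Q_2(w)\}$. It attains $\mathrm{TV}(Q_1,Q_2)$, so the triangle inequality gives (2). Let $\mathfrak B$ be the smaller of the two families.

**Returns are Lipschitz.** We show that
$$|J_M(\pi)-J_{M'}(\pi)|\le\lambda D_T(M,M'). \tag{A.7}$$
For $\rho=0$ this holds because returns lie in $[0,T]$.

Let $\rho>0$, and let $\nu$ be a nominal conditional outcome law. Every law within $\rho$ of $\nu$ dominates a submeasure of $\nu$ of mass $1-\rho$. The environment can send all other mass to failure. For reward-plus-continuation values $f(o)\in[0,T]$, the worst-case backup is therefore
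$$\min_{\substack{0\le\tilde\nu\le\nu\\ \|\tilde\nu\|_1=1-\rho}}\sum_o\tilde\nu(o)f(o)=\max_{\alpha\in[0,T]}\Big\{(1-\rho)\alpha-\sum_o\nu(o)\max\{\alpha-f(o),0\}\Big\},$$
by linear programming duality.

Replacing $(\nu,f)$ by $(\nu',f')$ changes the right side by at most $\sum_o\nu(o)|f(o)-f'(o)|+T\,\mathrm{TV}(\nu,\nu')$. Backward induction gives
$$|J_M(\pi)-J_{M'}(\pi)|\le T\sum_{t=1}^T\mathbb E_{M,\pi}\mathrm{TV}(\nu_t,\nu'_t),$$
where $\nu_t,\nu_t'$ are the two conditional laws at stage $t$. They may be fixed arbitrarily at histories of probability zero.

For $x=(a,o)$ we have
$$P_M(w)|\nu(o)-\nu'(o)|\le|P_M(wx)-P_{M'}(wx)|+\nu'(o)|P_M(w)-P_{M'}(w)|.$$
Summing shows that each expectation is at most $2D_T(M,M')$. This proves (A.7).

**Conclusion.** By Hoeffding's inequality and a union bound, $M_0\in\mathcal C$ with probability at least $1-\delta$. This gives (i).

On that event, (2) shows that every $M\in\mathcal C$ has $\mathrm{TV}(Q_{M_0},Q_M)\le2\xi+4/\sqrt n$. Theorem 3 and (A.7) give $|J_M(\pi)-J(\pi)|\le\omega/2$ for all $\pi$. This bounds the width. Finally, every candidate policy satisfies
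$$J(\pi)\le L(\pi)+\omega\le L(\widehat\pi)+\omega. \qquad∎$$

### A.5 Proof of Theorem 5

*Proof.* Put $r=S-k$ and $r_0=S_0-k$, so that $d=r+r_0+1$. Constants $c_1,c_2,\dots$ are positive and do not depend on $T$, $\ell$, or the parameter $\theta$ below.

**The models.** For $\theta\in[0,1]$, the model $M^\theta$ has *good* states $0,\dots,r$, one *bad* state $-1$, and $k-2$ *dead* states. That makes $S$ states. It starts at $0$.

The outcomes are $0$, $1$, and the names of the $k-1$ bad or dead states. Only outcome $1$ is rewarded, with reward one. Dead states are absorbing and emit their names.

One action is called *go*. Under it, a good state emits $1$ with probability $3/5$, and the bad state does so with probability $2/5$. Otherwise they emit $0$. The bad state does not move. Independently of the emission, a good state $i$ moves as follows:

- to $i+1$ with probability $1/T$, if $i<r$;
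- to $\min\{i,r_0\}-1$ with probability $\big(\mathbf 1\{r_0\ge1\}+\theta\mathbf 1\{i=r\}\big)/T$;
- otherwise it stays at $i$.

Any other action, taken in a good or bad state, moves to a uniformly chosen bad or dead state and emits its name.

At $\theta=0$, the states $r_0,\dots,r$ have the same emissions and the same transition probabilities out of that set. Merging them gives an equivalent model $M_0$ with $S_0$ states. If $r_0=0$, its state is determined by the last name emitted, or by the absence of one. This proves the final sentence of the theorem.

**The probe.** Let $e$ and $g$ be the identity on single steps. As $T\to\infty$, $C_{M_0}$ tends to the co-occurrence matrix of the model in which *go* causes no moves. That model has $k$ reachable states.

In its factorization (1), the $k$ columns of $B$ are nonzero and have disjoint supports. The $k$ rows of $F$ are linearly independent, as their entries for *go* show. The limit thus has rank $k$. Continuity of singular values proves (i).

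**The optimal returns differ.** Always playing *go* is optimal in every $M^\theta$. It earns at least $2/5$ in conditional expectation at every stage, and no stage after another action earns more than that.

Let $V_t(i)$ be this policy's value in $M^0$ from state $i$ at stage $t$. Let $I_t$ be the hidden state. Telescoping gives
$$J^\star_{M^0}-J^\star_{M^\theta}=\frac\theta T\sum_{t=1}^T\mathbb P_\theta(I_t=r)\,\big[V_{t+1}(r_0)-V_{t+1}(r_0-1)\big]. \tag{A.8}$$

The merged chain moves between neighbors in $\{-1,\dots,r_0\}$. Couple two copies started at $r_0$ and $r_0-1$ so that at most one moves per step until they meet, after which they move together. This is possible for $T\ge4$. The copies stay ordered, so every bracket in (A.8) is nonnegative.

Let $T/4\le t\le T/2$. Consider the event that the lower copy makes $r_0$ downward moves in the next $\lfloor T/4\rfloor$ steps, and that no other move occurs before the horizon. For large $T$ its probability is at least
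$$\binom{\lfloor T/4\rfloor}{r_0}T^{-r_0}(1-4/T)^T\ge c_1 .$$
On this event the mean rewards differ by $1/5$ for at least $T/4$ stages. Also
$$\mathbb P_\theta(I_t=r)\ge\binom{t-1}{r}T^{-r}(1-2/T)^T\ge c_2 .$$
Substituting into (A.8) gives
$$J^\star_{M^0}-J^\star_{M^\theta}\ge c_3\theta T. \tag{A.9}$$

**The logs are close.** The initial run of *go* actions has length $t$ with probability at most $2^{-t}$. After that run, the two models have the same conditional law. It therefore suffices to compare the laws $p_\theta$ and $p_0$ of the run's $t$ outcomes.

Couple the hidden chains of $M^0$ and $M^\theta$ to agree until the additional move of probability $\theta/T$ occurs. For exactly one chain to be bad, there must be $r$ forward moves, then the additional move, and then at least $r_0$ further moves. The pair moves with probability at most $4/T$ per step. A union bound over the $d$ move times shows that the two good/bad sequences differ with probability
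$$\alpha_t\le\theta(4t/T)^d .$$

Hence $p_\theta-p_0=\alpha_t(p'-p'')$, where $p'$ and $p''$ are mixtures of product laws with Bernoulli parameters $2/5$ and $3/5$. Any two such product laws have pointwise ratio at most $(3/2)^t$. Thus $p',p''\le(3/2)^tp_0$, and
$$\chi^2(p_\theta\|p_0)\le2\alpha_t^2(3/2)^t .$$
Since Kullback–Leibler divergence is at most $\chi^2$ divergence,
$$\mathrm{KL}(Q_{M^\theta}\|Q_{M^0})\le2\theta^2\sum_{t\ge0}(3/4)^t(4t/T)^{2d}=c_4\theta^2T^{-2d}. \tag{A.10}$$

**Conclusion.** Take $\varepsilon_0=c_3/2$ and $\theta=2\varepsilon/c_3$. By (A.9) and validity, the event $L\ge J^\star_{M^0}-\varepsilon T$ has probability at most $0.1$ under $M^\theta$.

If $n\le T^{2d}/(8c_4\theta^2)$, then (A.10) and Pinsker's inequality bound the TV distance between the dataset laws by $1/4$. The event then has probability at most $0.35$ under $M_0$. ∎

### A.6 Proof of Proposition 1

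*Proof.* Use the models of Appendix A.5 with $A=2$, $k=S_0=S=3$, and $\theta=(5/6)^T$. Let the representation record the last name emitted, if any. It determines the hidden state of $M^0$, so its conditional variation there is zero.

In $M^\theta$, compare two histories of $T-1$ *go* actions, one with all outcomes $0$ and one with all outcomes $1$. They have the same represented state.

After the first history, the posterior odds of the bad state are at least $(\theta/T)(3/2)^{T-2}$, which tends to infinity. After the second, they are at most $\theta/(1-\theta/T)^T$, which tends to zero. The TV distance between the next reward laws under *go* therefore tends to $1/5$. The bound on the logs follows from (A.10) and Pinsker's inequality. ∎

### A.7 Proof of Theorem 6

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta$ the Frobenius norm of $\widehat H_{r+1}-H_{r+1}$ is at most $\zeta$. We work on this event. Every submatrix then has error at most $\zeta$ in operator norm, so $\widehat\sigma\le\sigma_k(C_{M_0})$. To prove the error bound we may assume $\widehat\varepsilon<1$.

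**Stability of the true model.** Pad $M_0$ to $S$ states. On $\mathbb R^S$ put $N_j(v)=\sum_{|w|\le j}\|vM_wF\|_1$. Let $\widetilde F$ be the concatenation of the matrices $M_wF$ with $|w|\le r$, so that $N_r(v)=\|v\widetilde F\|_1$.

The argument for (A.6), applied to a single model, gives a subspace $W$ of dimension $r$ with $\mathrm{dist}(\cdot,W)\le N_0/\widehat\sigma$. By (A.1) with the uniform policy, $N_r\le\sum_{j\le r}A^j\Phi^jN_0$. Lemma 2(i) at horizon $T+r$ now gives
$$\Phi^tN_r\le\Lambda N_r\qquad(0\le t\le T). \tag{A.11}$$

**The error of one update.** Write $H_j=B_j\widetilde F$. Row $(z,w)$ of $B_j$ is $B(z,\cdot)M_w$, or $\mu M_w$ if $z=\circ$.

For the selected $i$, let $\Pi$ and $\Pi^+$ project onto the top $k+i$ right singular vectors of $\widehat H_i$ and $\widehat H_{i+1}$. Then
$$K\widehat H_i=\Pi,\qquad \|K\|=1/s_i,\qquad \|\widehat H_{i+1}(I-\Pi^+)\|=s_{i+1}.$$
The projectors have equal rank, and the rows of $\widehat H_i$ are rows of $\widehat H_{i+1}$. Hence
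$$\|\Pi-\Pi^+\|=\|\Pi(I-\Pi^+)\|\le s_{i+1}/s_i .$$

Define hidden vectors
$$v_w=y_wKB_i,\qquad b_\varnothing=\mu,\qquad b_{wx}=v_wM_x,\qquad h_w=v_w-b_w .$$
There are coefficient vectors $f_w$ with $y_w=f_w\widehat H_{i+1}$ and $b_w\widetilde F=f_wH_{i+1}$. Indeed, $f_\varnothing$ is a coordinate vector, and $f_{wx}$ is $y_wK$ placed on the rows used by $\widehat H_{i,x}$.

Put $a_w=s_i\|f_w\|_2$. Then $a_{wx}\le\|y_w\|_2$. Also $a_\varnothing=s_i\le\Gamma:=8A^{2r}$, because the entries of $\widehat H_i$ are nonnegative and sum to at most $\Gamma$. We have
$$\begin{aligned}
\|y_w-b_w\widetilde F\|_2&\le(\zeta/s_i)\,a_w,\\
\|y_w-y_w\Pi\|_2&\le(s_{i+1}/s_i)\,(a_w+\|y_w\|_2),\\
\|v_w\widetilde F-y_w\Pi\|_2&\le(\zeta/s_i)\,\|y_w\|_2 .
\end{aligned}$$
Adding these gives
$$N_r(h_w)\le\sqrt q\,\gamma\,(a_w+\|y_w\|_2). \tag{A.12}$$

**Accumulation.** Fix a policy $\pi$, and define
$$Y_t=\sum_{|w|=t}\pi(w)\|y_w\|_2,\quad \bar a_t=\sum_{|w|=t}\pi(w)a_w,\quad \Delta_t=\sum_{|w|=t}\pi(w)\|y_w-\mu M_w\widetilde F\|_1 .$$
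Then $\bar a_0\le\Gamma$, $\bar a_t\le O\,Y_{t-1}$ for $t\ge1$, and $Y_t\le\Delta_t+2A^r$.

Unrolling the definition of $b_w$ gives $b_w-\mu M_w=\sum h_{w'}M_{w''}$, where the sum is over factorizations $w=w'w''$ with $w''$ nonempty. By (A.1), (A.11), and (A.12),
$$\Delta_t\le\sqrt q\,\gamma\Big(\bar a_t+\Lambda\sum_{j<t}(\bar a_j+Y_j)\Big).$$

If $Y_j\le\Gamma$ for all $j<t$, this yields
$$\Delta_t\le3T\Lambda\,O\,\Gamma\sqrt q\,\gamma=\widehat\varepsilon/T\le1 ,$$
and hence $Y_t\le\Gamma$. By induction, for every $t\le T$,
$$\sum_{|w|=t}\pi(w)|\widehat P(w)-P_{M_0}(w)|\le\Delta_t\le\widehat\varepsilon/T. \tag{A.13}$$

**The simulator.** For nonnegative vectors $u\ne0$ and $u'$,
$$\|u\|_1\,\mathrm{TV}\big(u/\|u\|_1,\ u'/\|u'\|_1\big)\le\|u-u'\|_1 .$$
This also holds for $u'=0$ with any distribution in the second position.

Apply it to the vectors of true and clipped estimated probabilities of $w(a,o)$, indexed by $o$. Clipping does not increase the error. By (A.13), the expected TV distance between the true and simulated conditional laws is at most $\widehat\varepsilon/T$ at each stage. Coupling stage by stage gives $D_T(M_0,\widehat M)\le\widehat\varepsilon$.

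**A gap exists.** Suppose $\sigma_k(C_{M_0})\ge\sigma$ and $\zeta\le\sigma/4$. Then $\widehat\sigma\ge\sigma/2$ and $s_0\ge\sigma/2$. Since $H_{r+1}$ has rank at most $k+r$, we have $s_{r+1}\le\zeta$.

Put $\gamma_0=(\zeta/s_0)^{1/(r+1)}\le1$. Let $j\le r$ be the first index with $s_{j+1}\le\gamma_0^{j+1}s_0$. It exists because $j=r$ qualifies. Then $s_j\ge\gamma_0^js_0$ and $\zeta\le\gamma_0^{j+1}s_0$. Therefore
$$\gamma\le2\gamma_0\le2(2\zeta/\sigma)^{1/(r+1)} .$$

It follows that $\widehat\varepsilon\le\varepsilon$ whenever
$$\zeta\le\frac\sigma4\left(\frac{\sigma\varepsilon}{2880\,T^2(12A(T+r))^r\,OA^{2r}\sqrt q}\right)^{r+1}.$$
Here $q\le2|\mathcal G|(AO)^r$ and $p\le2q(|\mathcal Z|+1)(AO)^{r+1}$. The definition of $\zeta$ now gives the stated polynomial. For fixed $r$, all matrices have polynomial size, and each simulated step needs $O$ matrix–vector updates. ∎

## B Relation to conformance testing and POMDP learning

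**Extra states and exact equivalence.** Vasilevskii (1973) and Chow (1978) test a deterministic automaton at a cost exponential only in its number of extra states. Paz (1971) shows that probabilistic automata with $S_1$ and $S_2$ states are equivalent if they agree on words of length at most $S_1+S_2-1$. Theorem 3 with the constant probe and zero logged distance recovers that length. Its content is the quantitative bound, and the removal of explained states from the exponent.

**Extrapolation in time.** The closest statistical result is that of Dann et al. (2021), who extrapolate the rewards of each stationary policy with the Cayley–Hamilton theorem. Their upper and lower bounds have horizon exponents proportional to the full rank. Kwon et al. (2023) pass from low-order moments to trajectory laws in reward-mixing MDPs. Lemma 2 treats noncommuting products chosen by arbitrary history-dependent policies. Nearly invariant norms for such products go back to Rota and Strang (1960), and Epperlein and Wirth (2025) study related polynomial growth bounds.

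**Revealing models.** The update in Algorithm 2 is the spectral method of Hsu et al. (2012), with past and future features as in Boots et al. (2011). We add the joint choice of prefix length and rank, and an error bound that needs no conditioning assumption on the last $r$ directions. Inequality (A.11) has the form of the stability condition of Chen et al. (2023), which holds for the revealing POMDPs of Liu et al. (2022). Here it is derived for models that are revealing in all but $r$ directions.

**Lower bounds.** Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for off-policy evaluation in layered POMDPs with at most four states per layer, under history-dependent logging. Theorems 4 and 5 concern time-homogeneous models with uniform logging. In that setting the cost is polynomial in the horizon, with degree $2(S+S_0-2k+1)$.
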